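# Multilevel Monte Carlo learning at degenerate minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of training a neural network to approximate the expected payoff of a parameter-dependent stochastic differential equation. The multilevel complexity theorem of Gerstner, Harrach, Roth and Simon assumes convergence rates for the training. We examine these rates for a fixed real analytic network, with all weights trained and an arbitrarily singular Hessian.

First, we show that training on fresh paths can be far slower than Monte Carlo integration. For every $k\ge2$ there is a single logistic neuron, with fixed input features, for which stochastic gradient descent needs order $\epsilon^{-4+3/k}$ paths to reach accuracy $\epsilon$. This holds with probability at least one half from an open set of initial weights. It allows iterate averaging and adaptive schedules, provided the learning rates are small and their ratio to the batch-size satisfies a mild decay condition.

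Second, we show that reusing the data removes the obstruction for every analytic network with weights in a box. Gradient descent with random restarts, applied to compressed multilevel data, comes within $O(\epsilon)$ of the best approximation error. Its total cost has the order of one multilevel Monte Carlo price, which is $O(\epsilon^{-2})$ under the usual Milstein rates. For all representable price maps, and almost all others, the trained network is also uniformly within $O(\epsilon)$ of the best-fit network. The exponents do not depend on the network or its singularities. The constants depend on the network and the price map.

**Keywords:** deep learning, multilevel Monte Carlo, computational complexity, singular models

## 1. Introduction

Let $S$ solve a stochastic differential equation (SDE)
$$
dS(t)=\mu(S,t,y)\,dt+\sigma(S,t,y)\,dW(t),\qquad 0<t\le T,
$$
where the vector $y$ in a training set $Y$ collects the model and contract parameters. We write $P(y)=V(S(T),y)$ for the payoff and
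$$
\bar P(y)=\mathbb E[P(y)]
$$
for the price map. A discretization with step-width $h$ gives an approximate payoff $P_h(y)$. For $h_l=2^{-l}T$, the level estimators of Giles (2008) are
$$
\hat Y_0=P_{h_0},\qquad \hat Y_l=P_{h_l}-P_{h_{l-1}}\quad(l\ge1),
$$
with both terms of a difference driven by one Brownian path. Under the usual conditions for the Milstein scheme, they give one price with root mean square error $\epsilon$ at cost $O(\epsilon^{-2})$.

Beck et al. (2021) learn the whole map $\bar P$ by stochastic gradient descent (SGD). Each training step uses new random inputs and one new path per input. Gerstner et al. (2021) apply this procedure to each level estimator and obtain complexity bounds between $\epsilon^{-3}$ and $\epsilon^{-6}$, up to logarithms. They assume that, after $K$ steps with batch-size $M$, the distance to the best-fit network is of order
$$
K^{-1/2}+K^{-\eta/2}M^{-1/2}. \tag{1.1}
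$$
Every exponent below four in their theorem requires $\eta>0$. They leave open whether Monte Carlo convergence orders carry over to network training.

The answer is known at regular minima. With a nonsingular Hessian, averaged SGD attains the Monte Carlo rate (Polyak and Juditsky, 1992), and multilevel versions attain the cost of a single price (Dereich and Müller-Gronbach, 2019). Fehrman et al. (2020) and Dereich and Kassing (2023) treat manifolds of minima with a nonsingular normal Hessian.

The minima of a network loss need not be of either kind. For general analytic losses, convergence proofs use the Łojasiewicz inequality $|\nabla f|\ge cf^{\vartheta}$ for the excess loss $f$ (Tadić, 2015; Dereich and Kassing, 2021). The resulting rates deteriorate as $\vartheta\to1$. Under a global inequality of this type, Fatkhullin et al. (2022) reach $f\le\epsilon^2$ with $O(\epsilon^{-(8\vartheta-2)})$ samples by SGD, and with $O(\epsilon^{-4\vartheta})$ samples by variance reduction. The overall error analysis of Beck et al. (2022) needs no such inequality, but its exponent grows with the number of weights.

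We prove two results.

* **Fresh paths can require an exponent arbitrarily close to four** (Theorem 2.3). This concerns small learning rates, a mild condition on the schedule and an open set of initial weights. It shows that (1.1) with $\eta>0$ is false in general. For a second analytic model, the condition on the schedule is unnecessary (Proposition 3.1).
* **Reused paths give the exponent of a single price for every fixed analytic network with bounded weights** (Theorem 2.8). The cost includes the nonconvex training, and no convergence property of the training is assumed. The bound on the excess error holds for every price map. The bound on the distance to the best fit requires a stability condition, which holds for representable price maps and almost all others.

Both results build on known ideas. Label noise is known to create a drift towards flat minima (Blanc et al., 2020; Li et al., 2022). We show that this drift can change the statistical rate. Advantages of multiple passes are known for infinite-dimensional least squares (Pillaud-Vivien et al., 2018) and for constructed stochastic convex problems (Sekhari et al., 2021). Here the model is fixed, finite-dimensional and correctly specified.

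For the upper bound we use the normal form of Watanabe (2009), whose theory gives parametric rates for Bayes estimators and exact maximizers of the likelihood. Iterative methods have been analyzed for particular singular models, for example by Dwivedi et al. (2020) and Zhuo et al. (2024). Our additional step is Lemma A.2, which makes gradient descent attain the parametric rate for every analytic network.

After an example, Section 2 states the single-level and multilevel results. Sections 3 and 4 contain extensions and a conclusion. Appendix A develops the mathematical background, and Appendix B gives the proofs.

### 1.1 Introductory example

Fix $k\ge2$. For $y\in[-1,1]$ put $s=y+3$. Take
$$
dS=dW,\qquad S(0)=\frac{s}{1+s},\qquad T=1,\qquad V(S)=S.
$$
A training label is then $\bar P(y)=s/(1+s)$ plus a standard normal variable. The Milstein scheme is exact, so only level zero carries information.

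With the logistic function $\varsigma(x)=e^x/(1+e^x)$, we train the neuron
$$
\mathcal N_{a,w}(y)=a\,\varsigma\big(w_0\log s+w_1+w_2s+\dots+w_ks^{k-1}\big). \tag{1.2}
$$
It equals $\bar P$ at the point $\Theta$ given by $a=w_0=1$ and $w_1=\dots=w_k=0$. Along the curve
$$
\chi(z):\qquad a=\frac1{1+z},\quad w_0=1,\quad w_1=\log(1+z),\quad w_{j+1}=\frac{z^j}{j}\quad(1\le j<k), \tag{1.3}
$$
its error has order $|z|^k$.

#### 1.1.1 Learning from fresh paths

Heuristically, an SGD step with learning rate $\gamma$ changes a small $z>0$, on average, by
$$
-c\gamma z^{2k-1}+c'\gamma^2/M.
$$
The first term is descent, and the second is the drift caused by the noise. Even for the best $\gamma$, the decrease per path is only of order $z^{4k-2}$. After $n$ paths one therefore expects $z\gtrsim n^{-1/(4k-3)}$. Theorem 2.3 makes this rigorous.

#### 1.1.2 Learning from stored paths

Gradient descent on one stored data set reaches the Monte Carlo rate from the same initial weights (Theorem 2.5). Compressing the data also makes the training cheap (Theorem 2.8).

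| | $k=2$ | $k=3$ | $k=6$ | $k=30$ |
|---|---|---|---|---|
| Fresh paths: lower bound on the number of paths | $\epsilon^{-2.5}$ | $\epsilon^{-3}$ | $\epsilon^{-3.5}$ | $\epsilon^{-3.9}$ |
| Stored paths: upper bound on the total cost | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

## 2. Neural network training

Let $Y=[-1,1]^d$ carry the uniform probability measure. Its $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Of the price map we assume only that $\bar P\in L^2(Y)$.

The weights range over a compact box $B\subset\mathbb R^\nu$ with nonempty interior. An *analytic network* is a function $(\theta,y)\mapsto\mathcal N_\theta(y)$ that is real analytic near $B\times Y$. This includes networks of any fixed depth and width with logistic, tanh or softplus activations.

Let $\Theta$ minimize $\mathbb L(\theta)=\frac12\|\mathcal N_\theta-\bar P\|^2$ over $B$. The best-fit network, the approximation error and the excess loss are
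$$
\mathcal N^*=\mathcal N_\Theta,\qquad
\mathcal A=\|\mathcal N^*-\bar P\|,\qquad
f(\theta)=\mathbb L(\theta)-\mathbb L(\Theta).
$$
To estimate the distance to $\mathcal N^*$, we need the loss to determine this function. Its weights need not be unique.

**Definition 2.1.** The best fit is *stable* if there is a $b>0$ with
$$
\|\mathcal N_\theta-\mathcal N^*\|^2\le b f(\theta)\qquad\text{for all }\theta\in B.
$$

This is a form of the Bernstein condition of learning theory; see Mendelson (2008). It concerns functions and does not restrict the rank of the Hessian.

**Lemma 2.2.** *The best fit is stable whenever $\mathcal A=0$. Moreover, for each analytic network there is a finite-dimensional space $\mathcal P$ of polynomials such that, for every $\bar P\in L^2(Y)$, the best fit to $\bar P+p$ is stable for Lebesgue-almost every $p\in\mathcal P$.*

*Proof.* See Appendix B.1.

### 2.1 Single-level: error sources and complexity

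In step $j$, SGD draws $M_j\ge1$ independent uniform inputs $y_i$ with independent labels $P^{(i)}$, and sets
$$
\theta_{j+1}=\theta_j-\frac{\gamma_j}{M_j}\sum_{i=1}^{M_j}
\big(\mathcal N_{\theta_j}(y_i)-P^{(i)}\big)\nabla_\theta\mathcal N_{\theta_j}(y_i). \tag{2.1}
$$
A *schedule* is any rule that chooses $\gamma_j\ge0$ and $M_j$ before batch $j$ is drawn. It may use all earlier data, the required accuracy and even $\bar P$. The number of paths used to compute $\theta_j$ is $n_j=M_0+\dots+M_{j-1}$.

**Theorem 2.3.** *Consider the example of Section 1.1, with $k\ge2$. Every neighborhood of $\Theta$ contains a nonempty open set $U_0$ for which there are $\bar\gamma,c>0$ with the following property. Let $\theta_0\in U_0$, and let the schedule satisfy*
$$
\gamma_j\le\bar\gamma,\qquad \frac{\gamma_j}{M_j}\le\bar\gamma\,(1+n_j)^{-1/k}. \tag{2.2}
$$
*Then, with probability at least $1/2$,*
$$
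\|\mathcal N_{\bar\theta}-\bar P\|_{L^1}\ge c\,(1+n_j)^{-k/(4k-3)}
$$
*holds simultaneously for all $j$ and all convex combinations $\bar\theta$ of $\theta_0,\dots,\theta_j$.*

*Proof.* See Appendix B.2.

Thus accuracy $\epsilon$ requires order $\epsilon^{-4+3/k}$ paths on this event. For learning rates at most $\bar\gamma$, condition (2.2) holds whenever all batch-sizes are at least $n^{1/k}$, where $n$ is the total budget. It also covers fixed batch-sizes with $\gamma_j=\gamma_0(1+j)^{-r}$, for $r\ge1/k$ and small $\gamma_0$.

**Remark 2.4.** Suppose that (1.1) holds for some $\eta\in(0,1/2]$, and choose $M=\lceil K^{1-\eta}\rceil$. The expected error is then $O(n^{-1/(4-2\eta)})$, where $n=KM\le M^3$. For $k>3/(2\eta)$ this contradicts Theorem 2.3. Hence assumptions (A4) and (A5) of Gerstner et al. with $\eta>0$ cannot both hold on level zero of this example, for these initial weights and learning rates.

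We now keep the data. Given an empirical loss $\hat{\mathbb L}$, we use projected gradient descent,
$$
\theta_{j+1}=\operatorname{proj}_B\big(\theta_j-\gamma\nabla\hat{\mathbb L}(\theta_j)\big). \tag{2.3}
$$

**Theorem 2.5.** *Let the network be analytic and the best fit stable. For uniform $y$, suppose that $\|\bar P-\mathbb E[P_h(\cdot)]\|_{L^1}\le c_1h^\alpha$ and $\mathbb E[P_h(y)^2]\le c_2$. Draw $n$ independent single-path samples and put*
$$
\hat{\mathbb L}(\theta)=\frac1{2n}\sum_{i=1}^n\big(\mathcal N_\theta(y_i)-P_h^{(i)}\big)^2.
$$
*There are a relatively open set $W\subset B$ containing all minimizers of $\mathbb L$, and constants $\gamma_*,\kappa,C>0$, all independent of $h$ and $n$, such that*
$$
\mathbb E\|\mathcal N_{\theta_K}-\mathcal N^*\|_{L^\infty}^2
\le C\big(h^{2\alpha}+n^{-1}+(\gamma K)^{-1-2\kappa}\big)
$$
*for all $\theta_0\in W$, $0<\gamma\le\gamma_*$ and $K\ge1$.*

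*Proof.* See Appendix B.4.

Each of these steps still passes through all $n$ samples. We next remove this expense, together with the need for good initial weights.

### 2.2 Multilevel Monte Carlo training

#### 2.2.1 Error decomposition

The data need to be accurate only in a very weak norm, because differences of networks satisfy an inverse inequality.

**Lemma 2.6.** *There are a complex neighborhood $\mathcal E$ of $Y$ and a constant $C$ such that, with $\|g\|_*=\sup_{\mathcal E}|g|$,*
$$
\|\mathcal N_\theta-\mathcal N_{\theta'}\|_*\le C\|\mathcal N_\theta-\mathcal N_{\theta'}\|
\qquad\text{for all }\theta,\theta'\in B.
$$
*The functions $\mathcal N_\theta$ and their first two derivatives in $\theta$ are holomorphic and uniformly bounded on $\mathcal E$.*

*Proof.* See Appendix A.2.

Every weighted least-squares loss has the form
$$
\hat{\mathbb L}(\theta)=\tfrac12\hat\pi(\mathcal N_\theta^2)-\hat\mu(\mathcal N_\theta)+\text{const}, \tag{2.4}
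$$
where $\hat\pi$ and $\hat\mu$ are finite linear combinations of point evaluations. Its *data error* is the smallest $\delta$ such that
$$
|\hat\pi(g)-\langle g,1\rangle|+|\hat\mu(g)-\langle g,\bar P\rangle|\le\delta\|g\|_* \tag{2.5}
$$
for all bounded holomorphic $g$ on $\mathcal E$ that are real on $Y$. It contains the discretization error and the sampling error.

**Theorem 2.7.** *For every analytic network and every $\bar P\in L^2(Y)$, there are a relatively open set $W\subset B$ containing all minimizers of $\mathbb L$, and constants $\gamma_*,\kappa,C>0$, with the following property.*

*Apply (2.3) to any loss (2.4), with $\theta_0\in W$ and $0<\gamma\le\gamma_*$. Then every $\hat\theta\in B$ with $\hat{\mathbb L}(\hat\theta)\le\hat{\mathbb L}(\theta_K)$ satisfies*
$$
\|\mathcal N_{\hat\theta}-\bar P\|\le\mathcal A+C\delta+C(\gamma K)^{-1/2-\kappa}.
$$
*If the best fit is stable, then also*
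$$
\|\mathcal N_{\hat\theta}-\mathcal N^*\|_*\le C\delta+C(\gamma K)^{-1/2-\kappa}.
$$

*Proof.* See Appendix B.3.

The main point is that the second bound is linear in $\delta$. Applying the Łojasiewicz inequality to a perturbed gradient gives only $\delta^{1/(2\vartheta)}$ there, and this exponent can be arbitrarily close to $1/2$.

#### 2.2.2 Complexity theorem

Let $\phi_{\mathbf i}$, $\mathbf i\in\mathbb N_0^d$, be the orthonormal tensor Legendre polynomials, and write $|\mathbf i|=\max_j i_j$. The algorithm uses the same single-path level data as Gerstner et al., but draws them once and trains one network. Its only tuning inputs are $\epsilon$ and the rates $\alpha,\beta$ in (2.6) below.

**Algorithm.** Put $q=\lceil|\log\epsilon|^2\rceil$ and $L=\lceil\alpha^{-1}\log_2\epsilon^{-1}\rceil$.

1. **Simulation.** On each level $l\le L$, draw
$$
N_l=\Big\lceil\epsilon^{-2}2^{-l(1+\beta)/2}\sum_{j=0}^L2^{j(1-\beta)/2}\Big\rceil
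$$
independent uniform inputs $y_{l,t}$, each with one independent sample $\hat Y_{l,t}$ of $\hat Y_l(y_{l,t})$.

2. **Compression.** For $|\mathbf i|<q$, put $N_{l,\mathbf i}=\lceil N_l(1+|\mathbf i|)^{-d-2}\rceil$ and
$$
\hat c_{\mathbf i}=\sum_{l=0}^L\frac1{N_{l,\mathbf i}}\sum_{t=1}^{N_{l,\mathbf i}}\phi_{\mathbf i}(y_{l,t})\hat Y_{l,t},
\qquad \hat P=\sum_{|\mathbf i|<q}\hat c_{\mathbf i}\phi_{\mathbf i}.
$$
Let $\mathcal Q$ be the normalized tensor Gauss–Legendre rule with $q$ nodes per axis. Define $\hat{\mathbb L}(\theta)=\frac12\mathcal Q[(\mathcal N_\theta-\hat P)^2]$.

3. **Training.** From each of $q$ independent uniform points of $B$, perform $K=\lceil\epsilon^{-2}q^{-d-2}\rceil$ steps of (2.3) with $\gamma=1/q$. Return the final network $\hat{\mathcal N}$ with the smallest value of $\hat{\mathbb L}$.

Using fewer samples for finer details in $y$ is the idea of Heinrich (2001). We count operations on real numbers and regard the Gauss rules as tabulated. Since the network is fixed, evaluating it and its gradient at one input has constant cost.

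**Theorem 2.8.** *Let the network be analytic and $\bar P\in L^2(Y)$. Suppose that, for some $\alpha\ge1/2$ and $\beta\ge0$, and for uniform $y$,*
$$
\|\bar P-\mathbb E[P_{h_l}(\cdot)]\|_{L^1}\le c_12^{-\alpha l},\qquad
\mathbb E[\hat Y_l(y)^2]\le c_22^{-\beta l}, \tag{2.6}
$$
*and that one sample of $\hat Y_l$ costs at most $c_32^l$. Then there is a constant $C$ such that, for all $\epsilon<e^{-1}$,*
$$
\mathbb E\Big[\big(\|\hat{\mathcal N}-\bar P\|-\mathcal A\big)^2\Big]\le C\epsilon^2.
$$
*If the best fit is stable, in particular if $\mathcal A=0$, then*
$$
\mathbb E\|\hat{\mathcal N}-\mathcal N^*\|_{L^\infty}^2\le C\epsilon^2.
$$
*The total cost of simulation, compression and training is at most*
$$
C\begin{cases}
\epsilon^{-2},&\beta>1,\\
\epsilon^{-2}|\log\epsilon|^2,&\beta=1,\\
\epsilon^{-2-(1-\beta)/\alpha},&\beta<1.
\end{cases}
$$
*The constant may depend on the network, $B$, $\bar P$ and the constants in the assumptions.*

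*Proof.* See Appendix B.5.

These are the orders of Giles (2008) for one price. For the Milstein values $\alpha=1$ and $\beta=2$, the conditional bound $\epsilon^{-3}$ of Gerstner et al. becomes $\epsilon^{-2}$. The individual level means need not be approximable by networks.

## 3. Extensions

### 3.1 Arbitrary schedules

Condition (2.2) excludes long phases with a constant noise level. The next result shows that such phases cannot repair SGD on all analytic models.

Write $\theta\in(0,\infty)\times\mathbb R$ in polar coordinates $(\varrho,\psi)$. For $k\ge3$ and $y\in[-1,1]$, put
$$
\mathcal N_\theta(y)=\psi+h(\varrho)\,y,\qquad h(\varrho)=\tfrac14(1-1/\varrho)^k.
$$
Use the labels $P=\frac14\operatorname{sign}W(1)$. The price map $\bar P=0$ is represented at $\theta=(1,0)$.

**Proposition 3.1.** *Let $\varrho_0>1$ and $|\psi_0|\le1/2$. There is a $c>0$ such that, for every schedule with $\gamma_j\le1/k$ and every $n$, the iterates (2.1) satisfy*
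$$
\mathbb P\Big(\min_{j:\,n_j\le n}\|\mathcal N_{\theta_j}-\bar P\|\ge c(1+n)^{-k/(4k-3)}\Big)\ge\tfrac12.
$$

*Proof.* See Appendix B.6.

Unlike Theorem 2.3, this statement does not cover averaged iterates.

### 3.2 Sensitivities

In the stable case, the proof of Theorem 2.8 bounds $\hat{\mathcal N}-\mathcal N^*$ on a complex neighborhood of $Y$. By Cauchy's estimates, every fixed derivative in $y$ also has mean square error $O(\epsilon^2)$, uniformly on $Y$. For a representable price map, this gives the Greeks without differentiating the payoff.

### 3.3 Memory

The coefficients $\hat c_{\mathbf i}$ are running sums. The algorithm therefore reads each path once and stores only a power of $|\log\epsilon|$ numbers. The obstruction in Theorem 2.3 belongs to the update (2.1), and does not apply to all single-pass methods.

## 4. Conclusion

At degenerate minima, the way simulated paths enter the training changes the complexity exponent. Under the conditions of Theorem 2.3, fresh batches can need almost $\epsilon^{-4}$ paths for one neuron. With reused multilevel data, every fixed analytic network with bounded weights can be trained at the cost order of one price.

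The results are asymptotic. The exponent $\kappa$ and the constants come from resolution of singularities, and we have no useful estimates for them or for the volume of $W$. The constants may grow rapidly with $d$ and $\nu$. Bounds that are uniform in the price map, networks that grow as $\epsilon\to0$, and nonanalytic activations are not covered.

## Appendix A. Mathematical background

Positive constants $c$ and $C$ may change from line to line.

### A.1 Normal form

We use Hironaka's theorem in the following form (Bierstone and Milman, 1988, Corollary 4.9). Let $u_0\not\equiv0$ be analytic on a compact connected real analytic manifold $X$. Then there are a compact real analytic manifold $X'$ of the same dimension and a surjective analytic map $X'\to X$ with this property: in suitable coordinates centered at any point of $X'$, the pull-back of $u_0$ is a monomial times a nonvanishing analytic function.

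The following consequence is essentially the standard form of Watanabe (2009).

**Lemma A.1.** *Let $D\subset\mathbb R^N$ be a compact box with nonempty interior. Let $G\not\equiv0$ be analytic near $D\times Y$, and $f\not\equiv0$ analytic near $D$. Then $D$ is covered by the images of finitely many analytic maps $\Phi:[-1,1]^N\to D$ such that*
$$
G(\Phi(u),y)=u^{\mathbf a}g(u,y),\qquad f(\Phi(u))=u^{\mathbf b}h(u).
$$
*Here $\mathbf a,\mathbf b\in\mathbb N_0^N$, and $\Phi,g,h$ are analytic near their compact domains. Both $\|g(u,\cdot)\|$ and $|h(u)|$ are bounded away from zero.*

*Proof.* A coordinatewise sine map sends the $N$-torus onto $D$. Apply Hironaka's theorem on the torus to the pull-back of $f(\theta)\|G(\theta,\cdot)\|^2$. By unique factorization of analytic germs, each of the two factors is locally a monomial times a unit. Cover $X'$ by finitely many centered coordinate cubes on which this holds, and rescale them.

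As $\|G\|^2$ is nonnegative, it has the form $u^{2\mathbf a}h_1(u)$ with $h_1>0$. Hence $\|G(\Phi(u),\cdot)\|\le C|u_i|^{a_i}$ for each $i$. The derivatives of $G(\Phi(u),y)$ in $u_i$ of order less than $a_i$ therefore vanish on $\{u_i=0\}$, for all $y$. Thus $G(\Phi(u),y)$ is divisible by $u^{\mathbf a}$. By continuity, the quotient satisfies $\|g(u,\cdot)\|^2=h_1(u)$. ∎

### A.2 Inverse inequality

*Proof of Lemma 2.6.* We may assume that $\mathcal N_\theta$ depends on $\theta$. Apply Lemma A.1 with $D=B\times B$, $G=\mathcal N_\theta-\mathcal N_{\theta'}$ and $f=1$.

Let $\mathcal E$ be a product of sufficiently thin open ellipses with foci $\pm1$. By compactness, the network, its first two weight derivatives and the finitely many functions $g$ extend holomorphically in $y$ to $\mathcal E$, with uniform bounds. On each chart,
$$
\|G\|_*\le C|u^{\mathbf a}|\le C\|G\|.\qquad∎
$$

Inequalities of this kind for analytic families are studied by Roytwarf and Yomdin (1997). Since $\|G\|^2\le\|G\|_{L^1}\|G\|_*$, all $L^p$ norms are equivalent on differences of networks.

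Let $g_q=\sum_{|\mathbf i|<q}\langle g,\phi_{\mathbf i}\rangle\phi_{\mathbf i}$. We have $\|\phi_{\mathbf i}\|_{L^\infty}\le(2|\mathbf i|+1)^{d/2}$, and there is a $\rho>1$ with
$$
|\langle g,\phi_{\mathbf i}\rangle|\le C\rho^{-|\mathbf i|}\|g\|_*,\qquad
\|g-g_q\|_{L^\infty}\le C\rho^{-q}\|g\|_*. \tag{A.1}
$$
Indeed, a bounded holomorphic function on such an ellipse has polynomial approximations with geometrically decreasing uniform error on $[-1,1]$ (Trefethen, 2013, Theorem 8.2). Use this and orthogonality in a variable where $\phi_{\mathbf i}$ has degree $|\mathbf i|$. This gives the first bound. Summation, after decreasing $\rho$, gives the second.

### A.3 Descent along a short path

The next lemma reduces the excess loss by a given fraction while changing the network by only a comparable fraction of its distance to $\mathcal N^*$. This limits the effect of the data error on the descent.

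**Lemma A.2.** *There are $f_0>0$, $\kappa_0\in(0,1/4]$ and $C_1\ge1$ with the following property. For every $\theta\in B$ with $0<f(\theta)\le f_0$ and every $s\in[0,1]$, some $\theta'\in B$ satisfies*
$$
\begin{aligned}
f(\theta')&\le(1-s/2)f(\theta),\\
|\theta'-\theta|&\le C_1s f(\theta)^{\kappa_0},\\
\|\mathcal N_{\theta'}-\mathcal N_\theta\|&\le C_1s\|\mathcal N_\theta-\mathcal N^*\|.
\end{aligned}
$$

*Proof.* If $f\equiv0$, there is nothing to prove. Otherwise apply Lemma A.1 with $D=B$, $G=\mathcal N_\theta-\mathcal N^*$ and the excess loss $f$. Write $\theta=\Phi(u)$. For small $f_0$, this chart has $\mathbf b\ne0$.

Among the indices with $b_i\ge1$, choose one with minimal $|u_i|$. Then
$$
|u_i|^{b_1+\dots+b_\nu}\le|u^{\mathbf b}|\le Cf(\theta).
$$
Hence $|u_i|\le Cf(\theta)^{\kappa_0}$, with one $\kappa_0$ for all charts. Let $u'$ be $u$ with $u_i$ replaced by $(1-s)u_i$, and put $\theta'=\Phi(u')$. The second claim follows because $\Phi$ is Lipschitz.

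For small $f_0$,
$$
\frac{f(\theta')}{f(\theta)}=(1-s)^{b_i}\frac{h(u')}{h(u)}\le(1-s)(1+Cs|u_i|)\le1-\frac s2.
$$
Finally,
$$
\|\mathcal N_{\theta'}-\mathcal N_\theta\|
=|u^{\mathbf a}|\,\big\|(1-s)^{a_i}g(u',\cdot)-g(u,\cdot)\big\|
\le Cs|u^{\mathbf a}|\le Cs\|\mathcal N_\theta-\mathcal N^*\|.\qquad∎
$$

## Appendix B. Proofs

### B.1 Proof of Lemma 2.2

If $\mathcal A=0$, then $\|\mathcal N_\theta-\mathcal N^*\|^2=2f(\theta)$.

For the second claim, Lemma 2.6 and (A.1) give a $q$ with $\|g\|\le2\|g_q\|$ for all differences $g$ of networks. Let $\mathcal P$ be the span of the $\phi_{\mathbf i}$ with $|\mathbf i|<q$. The function
$$
\Psi(p)=\max_{\theta\in B}\Big(\langle\mathcal N_\theta,\bar P+p\rangle-\tfrac12\|\mathcal N_\theta\|^2\Big)
$$
is convex and Lipschitz on $\mathcal P$. By Alexandrov's theorem, it has a second-order Taylor expansion at almost every $p$. At such a point,
$$
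\Psi(p+u)\le\Psi(p)+\langle\nabla\Psi(p),u\rangle+C\|u\|^2\qquad\text{for all }u\in\mathcal P.
$$
Let $f$ and $\mathcal N^*$ refer to the target $\bar P+p$. By definition,
$$
\Psi(p+u)\ge\Psi(p)-f(\theta)+\langle\mathcal N_\theta,u\rangle.
$$
Taking a minimizer for $\theta$ shows that $\langle\nabla\Psi(p),u\rangle=\langle\mathcal N^*,u\rangle$. Therefore $f(\theta)\ge\langle g,u\rangle-C\|u\|^2$, where $g=\mathcal N_\theta-\mathcal N^*$. The choice $u=g_q/(2C)$ gives $f(\theta)\ge\|g\|^2/(16C)$. ∎

### B.2 Proof of Theorem 2.3

Write
$$
F_\theta=\mathcal N_\theta-\bar P,\qquad J_\theta u=u\cdot\nabla_\theta\mathcal N_\theta,\qquad
J=J_\Theta,\qquad H=J^*J,\qquad R(\theta)=\sum_i\|\partial_{\theta_i}\mathcal N_\theta\|^2.
$$
In this example $f=\frac12\|F_\theta\|^2$. All expansions of functions of $y$ below are uniform on $Y$.

**Step 1: the neuron.** Put $p=s/(1+s)$ and $\varphi=(\log s,1,s,\dots,s^{k-1})$. Then
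$$
J(\dot a,\dot w)=p(1-p)\big((1+s)\dot a+\dot w\cdot\varphi\big).
$$
The range of $J$ is $p(1-p)\operatorname{span}\varphi$, and its kernel is one-dimensional.

For small $z$ we have the identity
$$
\varsigma\big(\log s+\log(1+z)-\log(1-zs)\big)=(1+z)p.
$$
The curve (1.3) truncates the series of $-\log(1-zs)$. Consequently,
$$
F_{\chi(z)}=-z^k\,p(1-p)s^k/k+O(|z|^{k+1}),
$$
and the leading coefficient is not in the range of $J$.

Along this curve, $\partial_a\mathcal N=(1+z)p+O(z^2)$ and $\nabla_w\mathcal N=p(1-(1+z)p)\varphi+O(z^2)$. Hence
$$
\frac{d}{dz}R(\chi(z))\Big|_{z=0}=2\big\langle p^2,\,1-p(1-p)|\varphi|^2\big\rangle<0,
$$
because $p(1-p)|\varphi|^2\ge s(1+s^2)/(1+s)^2>1$ for $s\ge2$.

Replace $\chi(z)$ by $\chi(z)-z^ku$, where $Ju$ is the projection of the leading coefficient onto the range of $J$. Then parametrize by arc length. The initial direction is unchanged. With $v=\chi'(0)$, we now have
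$$
F_{\chi(z)}=z^kE+O(|z|^{k+1}),\qquad 0\ne E\perp\operatorname{ran}J,\qquad
\ker H=\mathbb Rv,\qquad v\cdot\nabla R(\Theta)<0.
$$

**Step 2: a corrected coordinate.** Near $\Theta$, write $\theta=\chi(z)+x$ with $x\perp\chi'(z)$. Both $z$ and $x$ are analytic in $\theta$. With $r=|x|+|z|\asymp|\theta-\Theta|$, we have
$$
\nabla z=\frac{\chi'(z)}{1-x\cdot\chi''(z)},\qquad v\cdot x=O(|z||x|).
$$
Put $Dx=\nabla_\theta^2\mathcal N_\Theta[v,x]$. Taylor expansion gives
$$
\begin{aligned}
F_\theta&=z^kE+Jx+O(r|x|+|z|^{k+1}),\\
J_\theta\nabla z&=kz^{k-1}E+Dx+O(r|x|+|z|^k).
\end{aligned}
$$
The first line implies $\nabla f=Hx+O(r|x|+|z|^k)$ and
$$
f\asymp|x|^2+z^{2k},\qquad f\ge c|\theta-\Theta|^{2k},\qquad |\nabla f|^2\ge cf-Cz^{2k}. \tag{B.1}
$$
Take the inner product of the two expansions. Using $E\perp Jx$ and $|x||z|^k\le|z||x|^2+|z|^{2k-1}$, we obtain
$$
\nabla z\cdot\nabla f=\langle Dx,Jx\rangle+O(r|x|^2+|z|^{2k-1}).
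$$

The matrix $H$ is positive definite on $v^\perp$. For $\eta_0>0$, the Lyapunov equation therefore gives a symmetric matrix $Q$ with $Qv=0$ and
$$
u^\top QHu=-\langle Du,Ju\rangle-\eta_0|u|^2\qquad(u\perp v).
$$
Define
$$
I(\theta)=z+\tfrac12x^\top Qx.
$$
Then $\nabla I=\nabla z+Qx+O(r|x|)$. Near $\Theta$, this yields
$$
\nabla I\cdot\nabla f\le-\tfrac12\eta_0|x|^2+C|z|^{2k-1},\qquad
\|J_\theta\nabla I\|_{L^\infty}^2\le C(|x|^2+z^2). \tag{B.2}
$$

On the hyperplane $\Theta+v^\perp$ we have $z=0$ and $x=\theta-\Theta$. Summing the Lyapunov equation over an orthonormal basis of $v^\perp$ thus gives
$$
\operatorname{tr}\big(\nabla^2I(\Theta)H\big)=\operatorname{tr}(QH)=-\tfrac12v\cdot\nabla R(\Theta)-(\nu-1)\eta_0.
$$
Fix $\eta_0$ so small that this number, denoted by $\mu_0$, is positive. Put $\Gamma=\frac12\nabla^2I(\Theta)$. Since $|I-z|\le Cf$, we can also fix $b_0>0$ such that
$$
f\le b_0I\quad\Longrightarrow\quad I/2\le z\le3I/2. \tag{B.3}
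$$

**Step 3: the noise on all time windows.** Let $U$ be the open ball of radius $r_0$ around $\Theta$. We first choose $r_0$ small, and then a parameter $\zeta\in(0,r_0)$ sufficiently small. In Steps 3 and 4, the constants $c,C$ depend on neither. Set
$$
m=4k-3,\qquad \bar\gamma=\zeta^2,\qquad \tau_t=\gamma_t/M_t,
$$
$$
\zeta_i=\zeta(1+n_i)^{-1/m},\qquad \lambda_i=\zeta_i^{-3/2},\qquad e_i=\lambda_i^{-1}\log\big(16(i+1)^2\big).
$$
Since $1/k\ge2/m$ and $n_i\ge i$, condition (2.2) implies, for $t\ge i$,
$$
\tau_t\le\zeta_t^2,\qquad \lambda_i\tau_t\le\zeta^{1/2},\qquad e_i\le C\zeta^{1/2}\zeta_i. \tag{B.4}
$$

A subscript $t$ on a function of the weights denotes its value at $\theta_t$. Write the step as $\Delta_t=-\gamma_t(\nabla f_t+\xi_t)$, and let $\mathbb E_t$ condition on everything known before batch $t$ is drawn.

Suppose $\theta_t\in U$. The noise $\xi_t$ is an average of $M_t$ independent centered terms. Each is the sum of a bounded term and a term that is Gaussian given the input. Hence
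$$
\log\mathbb E_te^{u\cdot\xi_t}\le C\|J_{\theta_t}u\|_{L^\infty}^2/M_t,\qquad
\mathbb E_t[\xi_t\xi_t^\top]=(H+O(r_0))/M_t.
$$
In particular, fixed quadratic forms in $\xi_t$ are sub-exponential with scale $C/M_t$. Each pair in the following table therefore satisfies $\log\mathbb E_te^{\lambda_iX_t}\le C\lambda_i^2V_t$ for $t\ge i$.

| $X_t$ | $V_t$ |
|---|---|
| $\gamma_t\nabla I_t\cdot\xi_t$ | $\gamma_t\tau_t(\lvert x_t\rvert^2+z_t^2)$ |
| $-\gamma_t\nabla f_t\cdot\xi_t$ | $\gamma_t\tau_t\lvert\nabla f_t\rvert^2$ |
| $\gamma_t^2(\mathbb E_t[\xi_t^\top\Gamma\xi_t]-\xi_t^\top\Gamma\xi_t)$ | $(\gamma_t\tau_t)^2$ |
| $\gamma_t^2(\lvert\xi_t\rvert^2-\mathbb E_t\lvert\xi_t\rvert^2)$ | $(\gamma_t\tau_t)^2$ |

Apply the maximal inequality to the corresponding exponential supermartingales, started at $i$ and stopped on leaving $U$. Note that $\lambda_i$ is known at time $i$. Since $4\sum_{i\ge0}1/(16(i+1)^2)<1/2$, there is an event of probability at least $1/2$ on which
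$$
\sum_{t=i}^{j-1}X_t\le C\lambda_i\sum_{t=i}^{j-1}V_t+e_i \tag{B.5}
$$
for all four pairs and all $i<j$ with $\theta_0,\dots,\theta_{j-1}\in U$. The rest of the proof takes place on this event.

The last pair gives $\sum\gamma_t^2|\xi_t|^2\le C\sum\gamma_t\tau_t+e_i$. For a window of length one, it follows that $|\Delta_t|\le C\zeta^{3/4}$.

If $\theta_t,\theta_{t+1}\in U$, Taylor's formula and Young's inequality give
$$
I_{t+1}-I_t\ge-\gamma_t\nabla I_t\cdot(\nabla f_t+\xi_t)
+\gamma_t^2\xi_t^\top\Gamma\xi_t-Cr_0\gamma_t^2|\xi_t|^2-Cr_0^{-1}\gamma_t^2|\nabla f_t|^2.
$$
The conditional mean of $\gamma_t^2\xi_t^\top\Gamma\xi_t$ is $\gamma_t\tau_t(\mu_0/2+O(r_0))$. Sum over $t$ and insert (B.2), (B.4) and (B.5). The negative terms containing $|x_t|^2$ have size at most $C\zeta^{1/2}\gamma_t|x_t|^2$, so the gain $\frac12\eta_0\gamma_t|x_t|^2$ from (B.2) absorbs them. Whenever $\theta_0,\dots,\theta_j\in U$, we obtain
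$$
I_j-I_i\ge\sum_{t=i}^{j-1}\gamma_t\Big(\frac{\mu_0}4\tau_t-C\lambda_i\tau_tz_t^2-C|z_t|^{2k-1}\Big)-Ce_i. \tag{B.6}
$$
Similarly, $f_{t+1}\le f_t+\nabla f_t\cdot\Delta_t+C|\Delta_t|^2$ and (B.5) give
$$
f_j-f_i\le\sum_{t=i}^{j-1}\gamma_t\Big(-\frac12|\nabla f_t|^2+C\tau_t\Big)+Ce_i. \tag{B.7}
$$

**Step 4: induction.** By (B.1), there is an $\ell>0$ such that $\{\theta\in U:f\le2\ell\}$ lies in the ball of radius $r_0/2$. By the Łojasiewicz inequality, for small $r_0$ the ball $U$ contains no critical point with $f>0$. Thus $|\nabla f|$ is bounded away from zero on $\{\theta\in U:\ell\le f\le2\ell\}$, independently of $\zeta$. Put
$$
U_0=\{\theta\in U:\ f<\ell,\ \ f<b_0I/2,\ \ I>2\zeta\}.
$$
For small $\zeta$, this open set contains a point $\chi(z)$ with $z>0$.

We claim that, for all $j$,
$$
\theta_j\in U,\qquad f_j\le2\ell,\qquad f_j\le b_0I_j,\qquad I_j\ge\zeta_j. \tag{B.8}
$$
This holds for $j=0$. Assume it for all indices below $j$. The bound on $|\Delta_{j-1}|$ gives $\theta_j\in U$.

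*(a) The bound $f_j\le2\ell$.* Let $i<j$ be the last index with $f_i\le\ell$. The terms with $t>i$ in (B.7) are nonpositive. Hence $f_j\le\ell+C\zeta^{3/2}\le2\ell$.

*(b) The bound $f_j\le b_0I_j$.* Let $i<j$ be the last index with $f_i\le b_0I_i/2$. For $t<j$, (B.3) and (B.4) give $z_t^2\le Cr_0I_t$ and $\tau_t\le\zeta I_t$. Combining (B.1), (B.6) and (B.7),
$$
f_j-b_0I_j\le-\frac{b_0}2I_i+\sum_{t=i}^{j-1}\gamma_t\big(-cf_t+Cr_0I_t\big)+C\zeta^{1/2}I_i.
$$
For small $r_0$, the terms with $t>i$ are nonpositive, since $f_t>b_0I_t/2$. The term with $t=i$ is at most $C\zeta^2I_i$. The right-hand side is therefore nonpositive.

*(c) The bound $I_j\ge\zeta_j$.* Suppose that $I_j<\zeta_j$, and let $i<j$ be the last index with $I_i\ge2\zeta_j$. Applied to one step, (B.6) gives $I_{i+1}\ge(1-C\zeta^{1/2})I_i$. As $I_{i+1}<2\zeta_j$, it follows that
$$
\zeta_j\le\zeta_i\le I_i\le3\zeta_j.
$$
For $i\le t<j$ we thus have $0<z_t\le5\zeta_j$ and $\lambda_iz_t^2\le25\zeta^{1/2}$. The $t$-th term in (B.6) is at least
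$$
\frac{\mu_0}{8}\frac{\gamma_t^2}{M_t}-C\gamma_t\zeta_j^{2k-1}\ge-CM_t\zeta_j^{4k-2},
$$
by minimization over $\gamma_t$. Since $4k-2=m+1$ and $n_j\zeta_j^m\le\zeta^m$, we obtain
$$
I_j\ge2\zeta_j-C\zeta^m\zeta_j-C\zeta^{1/2}\zeta_j\ge\zeta_j.
$$
This contradiction proves (B.8).

**Step 5: averages.** For $t\le j$, (B.3) and (B.8) give
$$
v\cdot(\theta_t-\Theta)=z_t(1+O(r_0))\ge\zeta_j/4.
$$
This linear inequality also holds for every convex combination $\bar\theta$, and $\bar\theta\in U$. By (B.1), $\|F_{\bar\theta}\|\ge c\zeta_j^k$. The norm equivalence of Appendix A.2, on a box containing $U$, gives the same bound in $L^1$. ∎

### B.3 Proof of Theorem 2.7

Let $W=\{\theta\in B:f(\theta)<f_0/2\}$, with $f_0$ from Lemma A.2. On $B$ we have
$$
\|\mathcal N_\theta-\mathcal N^*\|\le A+\sqrt{bf(\theta)}.
$$
This always holds with $A=2\mathcal A$ and $b=2$, because $\|\mathcal N_\theta-\bar P\|^2=\mathcal A^2+2f(\theta)$. In the stable case it holds with $A=0$. Define $\kappa$ by $1+2\kappa=1/(1-2\kappa_0)$. We will prove
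$$
f(\hat\theta)\le C\big(A\delta+\delta^2+(\gamma K)^{-1-2\kappa}\big). \tag{B.9}
$$
The first assertion then follows by completing the square in $\mathcal A^2+2f(\hat\theta)$. The second follows from stability and Lemma 2.6. Since $f$ is bounded, it suffices to prove (B.9) for $\delta$ below a fixed small constant.

**The perturbation.** Let $Z=\hat{\mathbb L}-\mathbb L$. Apply (2.5) to $\mathcal N_\theta-\mathcal N_{\theta'}$ and to $\mathcal N_\theta^2-\mathcal N_{\theta'}^2$. Lemma 2.6 gives
$$
|Z(\theta)-Z(\theta')|\le C_0\delta\|\mathcal N_\theta-\mathcal N_{\theta'}\|. \tag{B.10}
$$
By Young's inequality, there is an $\omega=C(A\delta+\delta^2)$ such that
$$
C_0C_1\delta\|\mathcal N_\theta-\mathcal N^*\|\le\tfrac14f(\theta)+\omega\qquad(\theta\in B). \tag{B.11}
$$
For $\hat f=\hat{\mathbb L}-\hat{\mathbb L}(\Theta)$, it follows that
$$
|\hat f-f|\le\tfrac14f+\omega. \tag{B.12}
$$

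**One gradient step.** Applying (2.5) to second weight derivatives bounds $\nabla^2\hat{\mathbb L}$ uniformly on $B$. Choose $\gamma_*$ so that this bound is at most $1/\gamma_*$. The point $\theta_{j+1}$ minimizes
$$
\hat f(\theta_j)+\nabla\hat f(\theta_j)\cdot(\theta-\theta_j)+\frac1{2\gamma}|\theta-\theta_j|^2
$$
over $B$. This quadratic lies between $\hat f(\theta)$ and $\hat f(\theta)+\gamma^{-1}|\theta-\theta_j|^2$. Hence
$$
\hat f(\theta_{j+1})\le\hat f(\theta')+\gamma^{-1}|\theta'-\theta_j|^2\qquad\text{for all }\theta'\in B. \tag{B.13}
$$
In particular, $\hat f(\theta_j)$ is nonincreasing. For small $\delta$, (B.12) gives $f(\theta_j)\le\frac56f_0+\frac83\omega\le f_0$ for all $j$.

**Descent above the noise level.** Suppose that $\hat f(\theta_j)>11\omega$, and write $f_j=f(\theta_j)$. Then $f_j>8\omega$. The right-hand side of (B.11) at $\theta_j$ is therefore at most $\frac38f_j$, and $\hat f(\theta_j)\le\frac{11}8f_j$.

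Take $\theta'$ from Lemma A.2. By (B.10) and (B.11),
$$
\hat f(\theta')-\hat f(\theta_j)\le-\tfrac12sf_j+\tfrac38sf_j=-\tfrac18sf_j.
$$
Now (B.13) gives
$$
\hat f(\theta_{j+1})\le\hat f(\theta_j)-\tfrac18sf_j+C_1^2\gamma^{-1}s^2f_j^{2\kappa_0}.
$$
Choose $s=c\gamma f_j^{1-2\kappa_0}\le1$ with $c$ small. We obtain
$$
\hat f(\theta_{j+1})\le\hat f(\theta_j)-c\gamma\hat f(\theta_j)^{2-2\kappa_0}.
$$

We conclude as in the usual Łojasiewicz rate argument (Attouch and Bolte, 2009). If $\hat f(\theta_K)>11\omega$, the last inequality holds for all $j<K$. By convexity of $x\mapsto x^{-(1-2\kappa_0)}$, the quantity $\hat f(\theta_j)^{-(1-2\kappa_0)}$ then increases by at least $c\gamma$ per step. In either case,
$$
\hat f(\theta_K)\le11\omega+C(\gamma K)^{-1-2\kappa}.
$$
Finally, (B.12) gives $f(\hat\theta)\le\frac43(\hat f(\theta_K)+\omega)$, which proves (B.9). ∎

### B.4 Proof of Theorem 2.5

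The loss has the form (2.4), with
$$
\hat\pi(g)=\frac1n\sum_ig(y_i),\qquad \hat\mu(g)=\frac1n\sum_ig(y_i)P_h^{(i)}.
$$
Expanding $g$ in Legendre polynomials and using (A.1), we get
$$
\delta\le C\sum_{\mathbf i}\rho^{-|\mathbf i|}\Big(|\hat\pi(\phi_{\mathbf i})-\langle\phi_{\mathbf i},1\rangle|+|\hat\mu(\phi_{\mathbf i})-\langle\phi_{\mathbf i},\bar P\rangle|\Big).
$$
The root mean square of each bracket is at most $C\|\phi_{\mathbf i}\|_{L^\infty}(n^{-1/2}+h^\alpha)$. Minkowski's inequality gives $\mathbb E\delta^2\le C(n^{-1}+h^{2\alpha})$. Apply Theorem 2.7 with $\hat\theta=\theta_K$. ∎

### B.5 Proof of Theorem 2.8

Both errors are bounded, so we may assume that $\epsilon$ is small. In particular, $\gamma=1/q\le\gamma_*$.

**Data error.** Put $c_{\mathbf i}=\langle\bar P,\phi_{\mathbf i}\rangle$. Our choices give $2^{-\alpha L}\le\epsilon$ and $\sum_l2^{-\beta l}/N_l\le\epsilon^2$. By (2.6) and independence of the samples,
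$$
\mathbb E|\hat c_{\mathbf i}-c_{\mathbf i}|^2
\le\|\phi_{\mathbf i}\|_{L^\infty}^2\Big(c_1^2\epsilon^2+c_2\sum_{l=0}^L\frac{2^{-\beta l}}{N_{l,\mathbf i}}\Big)
\le C(1+|\mathbf i|)^{2d+2}\epsilon^2.
$$

The loss has the form (2.4), with $\hat\pi=\mathcal Q$ and $\hat\mu(g)=\mathcal Q[g\hat P]$. The rule $\mathcal Q$ has positive weights and integrates $g_q$, $g_q\hat P$ and $\hat P^2$ exactly. Hence
$$
\begin{aligned}
|\hat\pi(g)-\langle g,1\rangle|&\le2\|g-g_q\|_{L^\infty},\\
|\hat\mu(g)-\langle g,\bar P\rangle|&\le|\langle g_q,\hat P-\bar P\rangle|+\|g-g_q\|_{L^\infty}\big(\|\hat P\|+\|\bar P\|\big).
\end{aligned}
$$
Use (A.1) and $\|\hat P\|\le\|\bar P\|+\sum_{|\mathbf i|<q}|\hat c_{\mathbf i}-c_{\mathbf i}|$. This gives
$$
\delta\le C\rho^{-q}+C\sum_{|\mathbf i|<q}\rho^{-|\mathbf i|}|\hat c_{\mathbf i}-c_{\mathbf i}|.
$$
By Minkowski's inequality, $\mathbb E\delta^2\le C\epsilon^2$.

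**Training error.** A uniform point of $B$ lies in $W$ with a probability $p_0>0$ that does not depend on $\epsilon$. All $q$ initial points miss $W$ with probability $(1-p_0)^q\le C\epsilon^2$. This event contributes $O(\epsilon^2)$ to both mean square errors.

On its complement, Theorem 2.7 applies to the returned network, since its loss is at most that of a run started in $W$. Moreover,
$$
(\gamma K)^{-1-2\kappa}\le(\epsilon^2q^{d+3})^{1+2\kappa}\le C\epsilon^2,
$$
because $\kappa>0$. Both error bounds follow.

**Cost.** The simulation costs at most
$$
C\sum_{l=0}^L2^lN_l\le C\epsilon^{-2}\Big(\sum_{l=0}^L2^{l(1-\beta)/2}\Big)^2+C2^L.
$$
Since $2^L\le2\epsilon^{-1/\alpha}\le2\epsilon^{-2}$, this has the stated order.

There are $O((1+j)^{d-1})$ indices with $|\mathbf i|=j$, and evaluating one such polynomial costs $O(1+j)$. On level $l$, the coefficients therefore cost at most
$$
C\sum_{j<q}(1+j)^d\big(N_l(1+j)^{-d-2}+1\big)\le C(N_l+q^{d+1}).
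$$
Evaluating $\hat P$ at the Gauss nodes costs a fixed power of $q$. The training costs $O(q\cdot K\cdot q^d)=o(\epsilon^{-2})$. ∎

### B.6 Proof of Proposition 3.1

Put $I=\varrho-1$ and $m=4k-3$. Consider one step from a point with $I>0$ and $|\psi|\le1/2$, and condition on the past. The residuals $r=\psi+h(\varrho)y-P$ satisfy $|r|\le1$. A bar denotes a batch mean, and $I^+,\varrho^+,\psi^+$ are the values after the step. Define
$$
A=\gamma h'(\varrho)\,\overline{ry}/I,\qquad \varrho_*=1+I(1-A).
$$
Since $0\le h'(\varrho)\le\frac k4\min(I,I^{k-1})$ and $\gamma\le1/k$, we have $|A|\le1/4$. Splitting the gradient into radial and angular parts gives
$$
(\varrho^+)^2=\varrho_*^2+\frac{\gamma^2\bar r^2}{\varrho^2},\qquad
\psi^+=\psi-\arctan\frac{\gamma\bar r}{\varrho\varrho_*}.
$$
Thus $I^+\ge\frac34I$. Also, $\psi^+$ lies between $\psi$ and $\psi-\bar r$, both of which belong to $[-1/2,1/2]$. The region $I>0$, $|\psi|\le1/2$ is therefore invariant.

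Suppose that $I\le1$. Then $I^+\ge I(1-A+D)$, where $D=\min(c\gamma^2\bar r^2/I,\,1/4)$. Consequently,
$$
(I^+)^{-m}\le I^{-m}(1+mA+CA^2-cD).
$$
From $\mathbb E[ry]=h(\varrho)/3$ and $k\ge3$, we get
$$
\mathbb EA\le C\gamma I^{2k-2},\qquad \mathbb EA^2\le C\gamma^2I^2/M+C\gamma I^{2k-2}.
$$
The residuals are bounded and independent, with mean $\psi$ and variance at least $1/16$. Hence $\mathbb E\bar r^2\ge\psi^2+1/(16M)$ and $\mathbb E\bar r^4\le C(\psi^4+M^{-2})$. The Paley–Zygmund inequality gives $\mathbb P(\bar r^2\ge1/(32M))\ge c$, so that
$$
\mathbb ED\ge c\min\big(\gamma^2/(MI),1\big).
$$
This minimum is at least $\gamma^2/M$. For $I$ below a small constant $I_*$, it follows that
$$
\mathbb E(I^+)^{-m}\le I^{-m}\Big(1+C\gamma I^{2k-2}-c\min\big(\gamma^2/(MI),1\big)\Big).
$$
If the minimum equals one, the bracket is at most one. Otherwise, maximization over $\gamma$ bounds it by $1+CMI^m$. For $I>I_*$ we simply have $(I^+)^{-m}\le(3I_*/4)^{-m}$. In all cases,
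$$
\mathbb E(I^+)^{-m}\le I^{-m}+CM.
$$

Stop before the first batch that would exceed the budget $n$. This is a stopping time, because batch-sizes are chosen in advance. The stopped process $I_j^{-m}+C(n-n_j)$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1/2$,
$$
I_j^{-m}\le2(I_0^{-m}+Cn)\qquad\text{whenever }n_j\le n.
$$
The claim follows from $\|\mathcal N_\theta\|\ge h(\varrho)/\sqrt3\ge c\min(I,1)^k$. ∎
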